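# An Optimal Stopping Rule for Finite-Difference Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many iterations are needed to minimize an unknown convex quadratic function of $n$ variables from noisy values. With Chebyshev gains and large step sizes, finite-difference stochastic approximation (FDSA) reaches a given probabilistic accuracy after an explicit, logarithmic number of iterations. Our main result is that in high dimension this number is exactly optimal. No randomized procedure saves even one iteration, although it may take a small constant times $n^2$ measurements per iteration where FDSA takes $2n$. For a fixed condition number, we also find the order of the optimal number for every dimension, every accuracy, and every budget of at least $2n$ measurements per iteration.

## 1 Introduction

Finite-difference stochastic approximation (FDSA) [1] minimizes an unknown function by descending along difference quotients of noisy measurements. A stopping rule tells the user when the candidate is accurate enough. For convex quadratic functions, Wada and Fujisaki [2] gave a rule that can be evaluated in advance. It takes at least $\alpha^{-2}$ iterations to reduce the initial error by a factor $\alpha$. Their number is sufficient, and this leaves open how many iterations are really necessary.

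Two known ideas shorten the rule. Large perturbations cause no bias on a quadratic, as exploited in [3], and Chebyshev gains accelerate gradient descent [4]. The difficulty lies in the converse.

For deterministic methods that see one gradient per iteration, the optimality of Chebyshev-type methods is classical [5]. For randomized methods and condition number $\kappa$, the bounds of [6, 7] were recently raised to the order $\sqrt\kappa\ln(1/\alpha)$ [8, 9]. The constant in [8] gives about half of the Chebyshev count. These results do not cover function values, which can be spread over many unrelated points. For function values, [10, 11] bound the total number of measurements from below, by quantities of order up to $n\min\{n,\sqrt\kappa\}$. This says little about iterations once each iteration contains many measurements. The closest result of that kind is [12], where nearly logarithmically many rounds are shown to be necessary for low-rank matrix recovery and related problems, unless a round uses almost $n^2$ linear measurements.

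In this paper, we prove that the Chebyshev number of iterations is the exact optimum in high dimension. The competing procedures may be randomized, and may take order $n^2$ measurements per iteration at arbitrary points. This order cannot be raised, since about $n^2/2$ measurements identify the function in one iteration.

Section 2 states the problem and the results. Sections 3, 4, and 5 prove the three theorems. Section 6 gives a numerical example, and Section 7 concludes.

## 2 Problem Settings and Main Results

Fix $\kappa\ge2$. Let $\mathcal Q$ be the class of functions on $\mathbb R^n$ of the form

$$f(x)=\tfrac12x^THx+h^Tx+d,\qquad H=H^T,\quad I/\kappa\preceq H\preceq I .$$

The setting of [2] is $\kappa=2$. We write $x^*$ for the minimizer and $\psi_i$ for the $i$-th unit vector. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm.

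A measurement at $x$ returns $f(x)$ plus noise. The noise variables are independent and identically distributed, with mean zero and variance $\sigma^2<\infty$. FDSA takes measurements $y^\pm_{k,i}$ at $x_k\pm c_k\psi_i$ and updates

$$x_{k+1}=x_k-a_k\tilde g_k,\qquad \tilde g_{k,i}=\frac{y^+_{k,i}-y^-_{k,i}}{2c_k}. \tag{1}$$

Given $\alpha,\gamma\in(0,1)$ and $\beta>0$, we require the output $\hat x$ to satisfy

$$\mathbb P\big(\|\hat x-x^*\|\le\alpha\|x_1-x^*\|+\beta\big)\ge1-\gamma\quad\text{for all } f\in\mathcal Q,\ x_1\in\mathbb R^n. \tag{2}$$

For $\kappa=2$, $a_k=k^{-1}$, and $c_k=k^{-1/6}$, Theorem 1 of [2] gives (2) for $\hat x=x_{\bar k}$ when

$$\bar k\ge\max\Big\{\alpha^{-2},\ \big(3n\sigma^2/(2\beta^2\gamma)\big)^{3/2}\Big\}. \tag{3}$$

Let $T_k$ be the Chebyshev polynomial of degree $k$, and define

$$\rho\doteq\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \alpha_k\doteq\frac1{T_k\big(\frac{\kappa+1}{\kappa-1}\big)}=\frac{2\rho^k}{1+\rho^{2k}},\qquad k_0\doteq\left\lceil\frac{\operatorname{arcosh}(1/\alpha)}{\ln(1/\rho)}\right\rceil .$$

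Thus $k_0$ is the least $k$ with $\alpha_k\le\alpha$. The ideas of [3, 4] give the following rule.

**Theorem 1** Select $c>0$ with $c^2\ge nk_0\sigma^2/(2\beta^2\gamma)$. For $k=1,\dots,k_0$, use the decreasing sequences

$$a_k=\Big(\frac{\kappa+1}{2\kappa}-\frac{\kappa-1}{2\kappa}\cos\frac{(2k-1)\pi}{2k_0}\Big)^{-1},\qquad c_k=c\,a_k .$$

Then $\hat x=x_{k_0+1}$ satisfies (2).

If smaller step sizes are wanted, one can average $M$ repetitions of each measurement and divide $c$ by $\sqrt M$. The number of iterations is unchanged.

We compare this rule with all other procedures. A *$(k,m)$-procedure* performs $k\ge1$ iterations. In each one it selects $m$ points of $\mathbb R^n$ and then receives the measurements at those points. The points and the output $\hat x$ are arbitrary measurable functions of $x_1$, the measurements of the completed iterations, and a random seed. We assume $m\ge2n$ throughout, so that FDSA is included.

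The next two theorems are the main results. In them, $C_1$ and $C_2$ are absolute constants.

**Theorem 2** Let $\varepsilon\in(0,1/2]$, and suppose that

$$m\le\frac{\varepsilon^2n^2}{C_1k^5\ln(k\kappa/\varepsilon)}. \tag{4}$$

Then for any $(k,m)$-procedure, any $x_1$, and any $R>0$, there is $f\in\mathcal Q$ with $\|x_1-x^*\|\ge R$ and

$$\mathbb P\big(\|\hat x-x^*\|\ge(1-\varepsilon)\,\alpha_k\|x_1-x^*\|\big)\ge1-\varepsilon .$$

The factor $\alpha_k$ is the one that FDSA attains. If only the exponential rate is of interest, a condition on the total number $km$ of measurements is enough.

**Theorem 3** Let $\varepsilon\in(0,1/2]$, and suppose that

$$km\le(\varepsilon/\kappa)^{C_2}\,n^2. \tag{5}$$

Then for any $(k,m)$-procedure, any $x_1$, and any $R>0$, there is $f\in\mathcal Q$ with $\|x_1-x^*\|\ge R$ and

$$\mathbb P\big(\|\hat x-x^*\|\ge((1-\varepsilon)\rho)^{k+1}\|x_1-x^*\|\big)\ge1-\varepsilon .$$

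Both theorems hold for every noise distribution, including zero noise. They also cover data-dependent stopping, since an output produced before iteration $k$ can be kept until iteration $k$.

**Corollary 1** Fix $\kappa$ and $\gamma$. Let $k^*$ be the least $k$ for which some $(k,m)$-procedure satisfies (2). The following hold for all $\beta$ and $\sigma$.

(a) For each $\alpha$ there is $\delta_0>0$ such that $k^*=k_0$ whenever $2n\le m\le\delta_0n^2$.

(b) If $\alpha\to0$ and $mk_0/n^2\to0$, then $k^*/k_0\to1$.

(c) For all $n$, $m\ge 2n$, and $\alpha$, the number $k^*$ equals $\min\{k_0,\lceil n^2/m\rceil\}$ up to factors that depend only on $\kappa$ and $\gamma$.

*Proof:* Theorem 1 gives $k^*\le k_0$. In the lower bounds we take $\varepsilon<1-\gamma$ and let $R\to\infty$, which makes $\beta$ negligible.

Part (a) is trivial if $k_0=1$. Otherwise apply Theorem 2 with $k=k_0-1$ and with $\varepsilon$ so small that $(1-\varepsilon)\alpha_k>\alpha$.

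By Theorem 3, either $k^*m>(\varepsilon/\kappa)^{C_2}n^2$ or $((1-\varepsilon)\rho)^{k^*+1}\le\alpha$. This gives (b) and the lower bound in (c).

For the remaining upper bound, measure at $x_1$, at $x_1\pm c\psi_i$, and at $x_1+c(\psi_i+\psi_j)$ for $i<j$. These are $(n+1)(n+2)/2\le3n^2$ points. Interpolation gives estimates $\hat H$ of $H$ and $\hat g$ of $g=\nabla f(x_1)$. Their errors do not depend on $f$ or $x_1$, and tend to zero in probability as $c\to\infty$. The output $\hat x=x_1-\hat H^{-1}\hat g$ obeys

$$\hat x-x^*=\hat H^{-1}(\hat H-H)(x_1-x^*)-\hat H^{-1}(\hat g-g),$$

so it satisfies (2) for large $c$. $\square$

## 3 Proof of Theorem 1

Central differences are exact on quadratics. Hence the error $e_k\doteq x_k-x^*$ satisfies

$$e_{k+1}=(I-a_kH)e_k-\frac{\xi_k}{2c},$$

where the $\xi_k$ are independent, with mean zero and covariance $2\sigma^2I$. Put $P_j(\lambda)\doteq\prod_{k=j}^{k_0}(1-a_k\lambda)$, with $P_{k_0+1}=1$. Then

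$$e_{k_0+1}=P_1(H)e_1-\frac1{2c}\sum_{k=1}^{k_0}P_{k+1}(H)\xi_k. \tag{6}$$

**Lemma 1** On $[1/\kappa,1]$, we have $|P_1|\le\alpha$, and $|P_j|\le1$ for all $j$.

*Proof:* The numbers $1/a_k$ are the Chebyshev nodes of the interval, so $|P_1|\le\alpha_{k_0}\le\alpha$. If $a_j\lambda\le2$, every factor of $P_j(\lambda)$ has modulus at most one. Otherwise every factor with $k<j$ has modulus greater than one, and so $|P_j(\lambda)|\le|P_1(\lambda)|\le1$. $\square$

The first term of (6) therefore has norm at most $\alpha\|e_1\|$. The second has mean square norm at most $nk_0\sigma^2/(2c^2)\le\beta^2\gamma$. Markov's inequality proves Theorem 1.

## 4 Proof of Theorem 2

In this section and the next, we translate so that $x_1=0$, and we draw $f$ at random. Conditioning on the seed and the noise leaves a deterministic procedure that sees exact values. It suffices to show that, for each such procedure, the following hold together with probability at least $1-\varepsilon$: $f\in\mathcal Q$, $\|x^*\|\ge R$, and the claimed error bound. Fubini's theorem then yields a fixed $f$. The letter $C$ denotes absolute constants.

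We take an extremal tridiagonal matrix and replace each of its links by an independent random rotation. The last block of $x^*$ is then reached by following the rotations in order, as in pointer chasing [13]. A small Gaussian perturbation limits the information in each measurement, as in the spiked models of [6, 12].

The extremal matrix is classical (see [5]). We include its construction.

**Lemma 2** Let $0<l_-<l_+$ and $\alpha'\doteq1/T_k\big(\frac{l_++l_-}{l_+-l_-}\big)$. There is a symmetric tridiagonal matrix $J$ of order $k+1$, with spectrum in $[l_-,l_+]$ and all $J_{j+1,j}<0$, such that $u\doteq J^{-1}\psi_1$ satisfies $u_{k+1}=\alpha'\|u\|$. All entries of $J^{-1}$ are positive.

*Proof:* Let $P$ be the Chebyshev polynomial of degree $k$ for $[l_-,l_+]$, normalized by $P(0)=1$. At its extremal points $\theta_0<\dots<\theta_k$, we have $P(\theta_i)=(-1)^i\alpha'$. The divided-difference weights $w_i=\prod_{j\ne i}|\theta_i-\theta_j|^{-1}$ satisfy $\sum_i(-1)^iw_iQ(\theta_i)=0$ whenever $\deg Q<k$.

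Put $D=\operatorname{diag}(\theta_i)$, $z_i=\sqrt{w_i/\theta_i}$, and $b=Dz$. Then $P(D)z$ is orthogonal to $\mathcal K=\operatorname{span}\{b,\dots,D^{k-1}b\}$, while $z-P(D)z\in\mathcal K$. Hence $\operatorname{dist}(z,\mathcal K)=\alpha'\|z\|$.

The vectors $b,\dots,D^kb$ form a basis. Orthonormalize them and let $J$ represent $D$ in the new basis, choosing signs so that $J_{j+1,j}<0$. Then $u$ represents $z/\|b\|$, so $|u_{k+1}|=\alpha'\|u\|$. Positivity of the entries of $J^{-1}$ follows from Cramer's rule. $\square$

Set $s\doteq\varepsilon/(C_3k\kappa)$, where $C_3$ is a large absolute constant. Apply Lemma 2 with $l_-=1/\kappa+6s$ and $l_+=1-6s$. Let $p\doteq\lfloor n/(k+1)\rfloor$ and

$$B_j\doteq O_j+s\Gamma_j,\qquad j=1,\dots,k+1 .$$

Here $O_j$ is Haar distributed on $SO(p)$, $\Gamma_j$ has independent $N(0,1/p)$ entries, and all these matrices are independent.

Let $H$ be symmetric and block tridiagonal, with blocks

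$$H_{jj}=J_{jj}I_p,\qquad H_{j+1,j}=J_{j+1,j}B_{j+1}.$$

Fix a unit vector $v_0\in\mathbb R^p$. Let $h$ have first block $-2RB_1v_0$ and be zero elsewhere, and let $d=0$. On any leftover coordinates, $H$ is the identity.

Define $v_j\doteq O_jv_{j-1}$, and let $\hat w$ be a unit vector parallel to block $k+1$ of $\hat x$. Let $\mathcal E$ be the event that $\|\Gamma_j\|\le3$ for all $j$. By the Gaussian norm bound [15], $\mathbb P(\mathcal E)\ge1-(k+1)e^{-p/2}$.

**Lemma 3** On $\mathcal E$, we have $f\in\mathcal Q$, $\|x^*\|\ge R$, and

$$\|\hat x-x^*\|\ge\big(1-\varepsilon/2-(\hat w^Tv_{k+1})^2\big)\,\alpha_k\|x^*\| .$$

*Proof:* Ignore the leftover coordinates, on which $x^*$ vanishes. Let $H^0$ and $x^0$ be the Hessian and the minimizer when each $B_j$ is replaced by $O_j$. A block diagonal rotation carries $H^0$ to $J\otimes I_p$. Thus block $j$ of $x^0$ is $2Ru_jv_j$, and $\|x^0\|\ge2R$.

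Let $F=\operatorname{diag}(J)-J$, which has nonnegative entries and $\|F\|\le2$. Block $(i,j)$ of $H-H^0$ has norm at most $3sF_{ij}$, so $\|H-H^0\|\le6s$. Consequently $f\in\mathcal Q$ and

$$\|x^*-x^0\|\le\kappa(6s\|x^0\|+6sR)\le9\kappa s\|x^0\|. \tag{7}$$

In particular, $\|x^*\|\ge R$.

The last block may be exponentially small, so it needs a relative bound. Expand $H^{-1}$ in a Neumann series around $H^0$, and bound each block by its norm. Block $(i,j)$ of $(H^0)^{-1}$ has norm $(J^{-1})_{ij}$. Hence block $k+1$ of $x^*-x^0$ has norm at most

$$2R\Big[(1+3s)\big((J-3sF)^{-1}\big)_{k+1,1}-u_{k+1}\Big].$$

By Cramer's rule and Weyl's inequality,

$$\frac{\big((J-3sF)^{-1}\big)_{k+1,1}}{u_{k+1}}=\frac{(1+3s)^k\det J}{\det(J-3sF)}\le\frac{(1+3s)^k}{(1-6\kappa s)^{k+1}}\le1+Ck\kappa s .$$

The distance from $v_{k+1}$ to the line spanned by $\hat w$ is at least $1-(\hat w^Tv_{k+1})^2$. Since $2Ru_{k+1}=\alpha'\|x^0\|$, we obtain

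$$\|\hat x-x^*\|\ge\big(1-(\hat w^Tv_{k+1})^2-Ck\kappa s\big)\,\alpha'\|x^0\| .$$

Finally, $1/\alpha'=\cosh\big(2k\operatorname{artanh}\sqrt{l_-/l_+}\big)$ and $\sqrt{l_-/l_+}\le\kappa^{-1/2}+C\kappa s\le0.8$. As $\ln\cosh$ is 1-Lipschitz, $\alpha'\ge(1-Ck\kappa s)\alpha_k$. Together with (7), this proves the lemma when $C_3$ is large. $\square$

It remains to show that $k$ iterations reveal almost nothing about $v_{k+1}$. Because the links are isometries, the gains of successive iterations only add up.

**Lemma 4** If $p\ge4$ and $\mu\doteq km/p^2\le1$, then

$$\mathbb E(\hat w^Tv_{k+1})^2\le\frac2p+16k^2\mu\ln\Big(1+\frac1{\mu s^2}\Big).$$

*Proof:* A value of $f$ is a known number plus a sum of known linear forms, one in each $B_j$. We disclose these forms separately. At the end of iteration $t$ we also disclose $v_t$. Let $\mathcal G_t$ be the $\sigma$-field of everything disclosed by then.

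Each disclosed item is a function of the earlier items and of a single pair $(O_j,\Gamma_j)$. By induction, the pairs remain conditionally independent. Moreover, an item changes the conditional law of its own pair only.

*Step 1: information.* For $1\le t\le k$, let $\nu_t$ be the law of $O_{t+1}$ given $\mathcal G_t$. Its expected relative entropy with respect to Haar measure is the mutual information $I(O_{t+1};\mathcal G_t)$. In the chain rule for this quantity, only the $tm$ linear forms in $B_{t+1}$ contribute.

We may orthonormalize these forms in order, replacing redundant ones by new ones. Write them as $\operatorname{tr}(A_i^TB_{t+1})$. Given $O_{t+1}$ and the earlier items, the $i$-th form is Gaussian with mean $\zeta_i=\operatorname{tr}(A_i^TO_{t+1})$ and variance $s^2/p$. It therefore contributes at most $\frac12\ln(1+p\,\mathbb E\zeta_i^2/s^2)$. Bessel's inequality gives $\sum_i\zeta_i^2\le p$. By concavity,

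$$\mathbb E\,\mathrm{KL}(\nu_t\,\|\,\mathrm{Haar})\le\frac{km}2\ln\Big(1+\frac1{\mu s^2}\Big).$$

Let $\mathcal W$ denote the quadratic Wasserstein distance. In the Frobenius metric, $SO(p)$ has Ricci curvature $(p-2)/4$ [16]. Talagrand's inequality under a Ricci bound [17] then gives $\mathcal W(\nu,\mathrm{Haar})^2\le\frac8{p-2}\mathrm{KL}(\nu\,\|\,\mathrm{Haar})$ for every $\nu$. Thus

$$\frac1p\,\mathbb E\,\mathcal W(\nu_t,\mathrm{Haar})^2\le\tau^2\doteq8\mu\ln\Big(1+\frac1{\mu s^2}\Big). \tag{8}$$

*Step 2: recursion.* Let $U$ be the uniform law on the unit sphere of $\mathbb R^p$, and put

$$\Delta_t^2\doteq\mathbb E\,\mathcal W\big(\mathrm{Law}(v_{t+1}\mid\mathcal G_t),U\big)^2 .$$

Then $\Delta_0=0$. For a unit vector $v$, let $\omega(v)$ be the Wasserstein distance from $U$ to the law of $Ov$, where $O\sim\nu_t$. We have $\Delta_t^2=\mathbb E\,\omega(v_t)^2$.

The function $\omega$ is 1-Lipschitz, since $\|Ov-Ov'\|=\|v-v'\|$. Coupling $O$ optimally with a Haar matrix also gives

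$$\int\omega^2\,dU\le\frac1p\,\mathcal W(\nu_t,\mathrm{Haar})^2 .$$

Condition on $\mathcal G_{t-1}$. All points of iteration $t$ are then fixed. So $\nu_t$, and hence $\omega$, depends only on pair $t+1$, whereas $v_t$ depends only on pair $t$. They are conditionally independent.

We can therefore couple $v_t$ optimally with a uniform vector $v'$, independently of $\omega$. From $\omega(v_t)\le\|v_t-v'\|+\omega(v')$, Minkowski's inequality, and (8), we get

$$\Delta_t\le\Delta_{t-1}+\tau .$$

Hence $\Delta_k\le k\tau$. Since $\hat w$ is $\mathcal G_k$-measurable, one more coupling gives $\big(\mathbb E(\hat w^Tv_{k+1})^2\big)^{1/2}\le p^{-1/2}+k\tau$. Squaring proves the lemma. $\square$

Now put $\Lambda=\ln(k\kappa/\varepsilon)$. For large $C_1$, condition (4) and $m\ge2n$ imply

$$p\ge\frac n{4k}\ge\frac{C_1\Lambda}{2\varepsilon^2},\qquad \mu\le\frac{16\varepsilon^2}{C_1k^2\Lambda}.$$

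The bound of Lemma 4 increases with $\mu$, so it is at most $C\varepsilon^2(\ln C_1)/C_1$. Choose $C_1$ so large that this is at most $\varepsilon^2/4$ and that $\mathbb P(\mathcal E)\ge1-\varepsilon/2$. By Markov's inequality, $(\hat w^Tv_{k+1})^2\le\varepsilon/2$ with probability at least $1-\varepsilon/2$. Lemma 3 now gives Theorem 2.

## 5 Proof of Theorem 3

We use a single Gaussian matrix and follow the posterior variance of $x^*$ from one iteration to the next. Bayesian recursions of this type describe optimal first-order methods in [14]. Here each step must accommodate almost $n^2$ arbitrary measurements.

Let $\delta\doteq k(m+n)/n^2$, so that $\delta\ge1/n$. The letter $K$ denotes quantities bounded by an absolute power of $\kappa/\varepsilon$. By (5), we can make $K\delta^{1/16}/\varepsilon$ as small as needed by taking $C_2$ large. Set

$$q\doteq(1-\varepsilon/2)\rho,\qquad \chi\doteq q+\frac1q,\qquad \ell\doteq\frac{\kappa-1}{\kappa+1}\,\chi .$$

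Direct calculation gives

$$q>\frac18,\qquad \frac{\chi+\ell}{\chi-\ell}=\kappa,\qquad 4\le\chi+\ell\le11,\qquad \ell-2\ge\frac{2\varepsilon}{3\sqrt\kappa}.$$

Let $\{A_i\}$ be any basis of the symmetric $n\times n$ matrices that is orthonormal for $\frac12\operatorname{tr}(AB)$. For symmetric $Y$,

$$\sum_iA_iYA_i=(\operatorname{tr}Y)I+Y. \tag{9}$$

Let $W=n^{-1/2}\sum_ig_iA_i$, with independent standard normal $g_i$. Fix $b$ with $\|b\|=11R$, and take

$$f(x)=\frac1{\chi+\ell}\Big(\frac12x^T(\chi I-W)x-b^Tx\Big).$$

The event $\mathcal E\doteq\{\|W\|<\ell\}$ has probability at least $1-2e^{-n(\ell-2)^2/4}$ [15]. On it, $f\in\mathcal Q$ and $\|x^*\|\ge R$.

Define $G\doteq\phi(W)$, where $\phi(\lambda)=1/(\chi-\min\{\lambda,\ell\})$. Then $\|G\|\le\kappa$, and $W\mapsto G$ is $\kappa^2$-Lipschitz in the Frobenius norm. On $\mathcal E$, $G=(\chi I-W)^{-1}$. The expected spectral distribution function of $W$ is uniformly within $Cn^{-1/4}$ of the semicircle law [18]. Hence

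$$\mathbb E\,\frac{\operatorname{tr}G}n=q+O(K\delta^{1/4}),\qquad \mathbb E\,\frac{\operatorname{tr}G^2}n=\frac{q^2}{1-q^2}+O(K\delta^{1/4}). \tag{10}$$

Write $\mathbb E_t$ for the expectation given everything disclosed in iterations $1,\dots,t$. Starting from $z_0=0$, define

$$r_t\doteq b-(\chi I-W)z_t,\qquad X_t\doteq z_t+Gr_t,$$

$$z_{t+1}\doteq\mathbb E_tX_t,\qquad s_t^2\doteq\mathbb E_t\|X_t-z_{t+1}\|^2 .$$

In iteration $t+1$ we disclose $Wz_{t+1}$ in addition to the requested values. Thus $r_t$ is known after iteration $t$. On $\mathcal E$, every $X_t$ equals $x^*$.

Each iteration now discloses $m+n$ linear forms in $W$. After orthonormalization and padding, these are the next $m+n$ coefficients $g_i$ in an adaptively chosen basis. By rotation invariance, the disclosed coefficients are independent standard normal variables, and so are the remaining ones conditionally.

Put $M_t\doteq\mathbb E_tW$. Then $\|M_t\|_F$ increases with $t$, and $\mathbb E\|M_k\|_F^2=2\delta n$. We collect the error terms in

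$$Z\doteq(1+\|W\|)\mathbf 1_{\mathcal E^c}+\Big|\frac{\operatorname{tr}G}n-q\Big|+\frac{\|M_k\|_F}{\sqrt n}+\delta .$$

The bounds above and the Gaussian Poincaré inequality give $\mathbb EZ\le K\delta^{1/4}$.

**Lemma 5** For $0\le t<k$, let $e\doteq X_t-z_{t+1}$ and $w\doteq e-\mathbb E_{t+1}e$. Then

$$\big|\,\mathbb E_t\|w\|^2-q^2s_t^2\,\big|\le K\|r_t\|^2\,\mathbb E_tZ .$$

*Proof:* Condition on the first $t$ iterations. By homogeneity, assume $\|r_t\|=1$. We write $\approx$ for equality up to $K\,\mathbb E_tZ$.

The matrices $A_1,\dots,A_N$ used up to the end of iteration $t+1$ are now fixed, and $N\le\delta n^2$. Complete them to an orthonormal basis. We have $\|e\|,\|w\|\le K$ and $\|r_{t+1}\|\le K(1+\|W\|)$. Also, $e$ is centered and is a $K/\sqrt n$-Lipschitz function of the undisclosed $g_i$. The Poincaré inequality gives

$$\mathbb E_t[ee^T]\preceq\frac KnI,\qquad \mathbb E_{t+1}[ww^T]\preceq\frac KnI. \tag{11}$$

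On $\mathcal E$, we have $(\chi I-W)e=r_{t+1}$. Since $\mathbb E_t[w^Tr_{t+1}]=0$ and $\mathbb E_t[w^Te]=\mathbb E_t\|w\|^2$,

$$\chi\,\mathbb E_t\|w\|^2\approx\mathbb E_t[w^TWe]=\mathbb E_t[w^TM_{t+1}w]+\frac1{\sqrt n}\sum_{i>N}\mathbb E_t[g_i\,w^TA_ie].$$

By (11), the first term on the right has modulus at most $K\,\mathbb E_t\|M_{t+1}\|_F/\sqrt n$, so it is $\approx0$.

Let $\partial_i$ be the derivative with respect to $W$ in the direction $A_i$. For $i>N$, we have $\partial_iw=\partial_ie$. Gaussian integration by parts gives

$$\chi\,\mathbb E_t\|w\|^2\approx\mathbb E_t\Big[\frac1n\sum_{i>N}(\partial_ie)^TA_i(e+w)\Big]. \tag{12}$$

On $\mathcal E$, differentiating $(\chi I-W)e=r_{t+1}$ gives $\partial_ie=GA_ie$ for $i>N$. Outside $\mathcal E$, the bracket in (12) is bounded by $K$, with either $\partial_ie$ or $GA_ie$ in it. Indeed, the Jacobian of $e$ has $n$ rows and norm at most $K$, so $\sum_i\|\partial_ie\|^2\le Kn$, while (9) gives $\sum_i\|A_iy\|^2=(n+1)\|y\|^2$. We may therefore replace $\partial_ie$ by $GA_ie$ in (12).

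We may also add the terms with $i\le N$. Those $A_i$ are fixed, so (11) bounds their total contribution by $KN/n^2\le K\delta$. Now (9) yields

$$\chi\,\mathbb E_t\|w\|^2\approx\mathbb E_t\Big[e^T\,\frac{(\operatorname{tr}G)I+G}n\,(e+w)\Big]\approx q\big(s_t^2+\mathbb E_t\|w\|^2\big).$$

The lemma follows because $\chi-q=1/q$. $\square$

**Lemma 6** There is $\eta\le K\delta^{1/16}$ such that, with probability at least $1-K\delta^{1/8}$, the event $\mathcal E$ occurs and

$$s_{t+1}\ge qs_t-\eta\|r_t\|,\qquad \|r_{t+1}\|\le11(s_t+\eta\|r_t\|)\qquad(0\le t<k), \tag{13}$$

$$\|\hat x-x^*\|\ge s_k-\eta\|r_k\|,\qquad s_0\ge(1-\eta)q\|x^*\|,\qquad\|r_0\|\le100s_0. \tag{14}$$

*Proof:* By Doob's maximal inequality, $\mathbb E_tZ\le\delta^{1/8}$ for all $t\le k$, except with probability $K\delta^{1/8}$.

An $L$-Lipschitz nonnegative function of a standard Gaussian vector lies within $2Ln^{1/4}$ of its root mean square, except with probability $2e^{-\sqrt n/2}$. Given the first $t$ iterations, apply this with $L=K\|r_t\|/\sqrt n$ to $\|e\|$ and to $s'\doteq(\mathbb E_{t+1}\|w\|^2)^{1/2}$. Apply it likewise to $\|\hat x-X_k\|$ at $t=k$, and to $\|Gb\|$ at $t=0$. Since $k\le n$, the exceptional probabilities sum to at most $C\delta$. We work on $\mathcal E$, outside all these exceptional events.

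The second part of (13) follows from $\|r_{t+1}\|\le11\|e\|$. In particular, $\|r_{t+1}\|\le K\|r_t\|$. Lemma 5 gives $s'\ge qs_t-K\delta^{1/16}\|r_t\|$.

The difference $X_{t+1}-X_t$ vanishes on $\mathcal E$, and its norm is always at most $K(\|r_t\|+\|r_{t+1}\|)$. Therefore

$$|s_{t+1}-s'|\le K(\|r_t\|+\|r_{t+1}\|)(\mathbb E_{t+1}Z)^{1/2}\le K\delta^{1/16}\|r_t\| ,$$

which proves the first part of (13).

The first part of (14) holds because $\mathbb E_k\|\hat x-X_k\|^2\ge s_k^2$. Finally, rotation invariance and (10) give

$$\frac{\mathbb E\|Gb\|^2}{\|b\|^2}=\frac{q^2}{1-q^2}+O(K\delta^{1/4}),\qquad \frac{s_0^2}{\|b\|^2}=\frac{q^4}{1-q^2}+O(K\delta^{1/4}).$$

As $x^*=Gb$, $r_0=b$, and $q>1/8$, the rest of (14) follows. $\square$

Choose $C_2$ so that $\eta\le\varepsilon/10^4$ and the probability in Lemma 6 is at least $1-\varepsilon$. Suppose that $\|r_t\|\le100s_t$, which holds for $t=0$. Then (13) gives

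$$s_{t+1}\ge(q-100\eta)s_t\ge0.12\,s_t,\qquad \|r_{t+1}\|\le12s_t\le100s_{t+1}.$$

By induction, these inequalities hold for all $t<k$. From (14) we conclude that

$$\|\hat x-x^*\|\ge(1-100\eta)(q-100\eta)^k(1-\eta)\,q\,\|x^*\|\ge((1-\varepsilon)\rho)^{k+1}\|x^*\| .$$

This proves Theorem 3.

## 6 Numerical Example

We use the parameters of [2], namely $\kappa=2$, $n=4$, $\sigma^2=0.01$, $\beta=0.1$, and $\gamma=0.01$. Here $1/\alpha_k=T_k(3)$ takes the values $3,17,99,577,3363,\dots$. The table compares the index of the final candidate under the two rules.

| $\alpha$ | $\bar k$ from (3) | $k_0+1$ | sufficient $c$ |
|---|---|---|---|
| $10^{-1}$ | 14,697 | 3 | 20 |
| $10^{-2}$ | 14,697 | 5 | 29 |
| $10^{-3}$ | $10^6$ | 6 | 32 |
| $10^{-6}$ | $10^{12}$ | 10 | 43 |

The third column does not depend on $n$. The lower bounds take effect when $n$ is large. For instance, at $\alpha=10^{-2}$, FDSA needs four iterations of $2n$ measurements. By Corollary 1(a), no procedure succeeds with three iterations of $\delta_0n^2$ measurements.

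## 7 Concluding Remarks

We have identified the necessary number of iterations for the guarantee (2). In the setting of [2] and in high dimension, it is exactly $\lceil\operatorname{arcosh}(1/\alpha)/\ln(3+2\sqrt2)\rceil$. FDSA attains it with $2n$ measurements per iteration, and larger budgets save no iteration until they reach order $n^2$.

The rule uses different gains and step sizes from those of [2], and it relies on the objective being globally quadratic. The powers of $k$ and $\kappa$ in (4) and (5) have not been optimized. In particular, we have not shown that the constants in Corollary 1(c) can be taken independent of $\kappa$.
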